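# An Exponential Speedup from Task Diversity in In-Context Learning through the Lens of Class Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained for in-context learning (ICL) spend a long time on a loss plateau, and experiments show that a mixture of function classes can leave this plateau sooner than any one of its classes. Existing theory gives a constant-factor gain for one linear attention layer, measured against a baseline that pools the classes. This paper proves the phenomenon against every individual class, with an exponential gap. We study softmax transformers with any number of layers and heads, with MLP blocks and finite prompts, trained by gradient flow from a Gaussian initialization of scale $\alpha$. A class whose tasks differ only in polynomial degrees $k\ge1$ and higher stays on the plateau for time $\Omega(\alpha^{-(k+1)})$. Yet a mixture of two such classes, for example linear regression and sparse parity, is learned to any fixed accuracy in time $\Theta(\log(1/\alpha))$, provided that prompts are long and heads are wide. We also identify the leading constant. The cause is that a mixture rewards recognizing the class from the mean label, and the weights that do this are the ones that ICL needs first. Finally, we show that the trained transformer generalizes to functions outside the span of its training tasks.

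## 1 Introduction

Transformers can solve a new task from a few input–output examples in their prompt, an ability known as in-context learning (ICL). A standard way to study it is to train a transformer from scratch on prompts generated by a simple function class [GTLV22]. In such experiments the loss stays nearly constant for a long time and then drops. This plateau has been analyzed for a single layer of linear attention [ZSLS25] and of softmax attention [CSWY24].

The length of the plateau depends on task diversity in an unexpected way. Kim et al. [KKC+25] found that training on several function classes at once is faster than training on any one of them. Sparse parity, which was not learned in a million steps alone, was learned in a few thousand steps inside a mixture. They also found that during the plateau, a model trained on a mixture recognizes the class of the prompt and outputs the average function of that class. They hypothesized that joint training makes a shared structure easier to learn.

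Kwon et al. [KXY+26] gave an analytical model of this effect, with one linear attention layer and task vectors drawn from two overlapping subspaces. Using an ansatz, they derived a reduction of the plateau by up to 17%. Their baseline is a single Gaussian on the sum of the subspaces. By their leading-order formulas, either subspace alone is learned at least as fast as the mixture, so the comparison with individual classes remains unexplained. Motivated by the out-of-distribution (OOD) experiments of [GSNS25], they also proved that linear attention generalizes to the span of the training tasks and no further.

In this work, we prove that a mixture can be learned exponentially faster than each of its classes. The starting observation is that the output bias quickly absorbs the mean label, so attention is driven by how the tasks *vary*. Variance is concave in the distribution, and a mixture can therefore carry a signal that none of its classes has.

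> **Summary of Contributions:**
>
> - **Task Diversity Accelerates Convergence Exponentially (Section 3).** We define the order $k$ of a class and prove that, for $k\ge1$, a deep softmax transformer stays on the plateau for time $\Omega(\alpha^{-(k+1)})$. If the classes of a mixture have different mean labels and the linear part of the task varies, the plateau ends in time $O(\log(1/\alpha))$. If the mixture is also symmetric in the input coordinates, every class is learned to any fixed accuracy in this time.
>
> - **Task Diversity Enables Generalization Beyond the Span (Section 4).** On such a symmetric mixture, training produces a kernel smoother of small bandwidth. A transformer trained only on affine functions then predicts nonlinear functions in context.

Several ideas in our analysis have precedents. Chen and Luo [CL25] study a one-layer classifier in which value weights grow before query–key weights, with the separation of the stages taken as an assumption. Edelman et al. [EEG+24] observe a unigram stage before in-context bigram learning, although in their setting it delays learning. Our order is an ICL analogue of the information exponent [BGJ21], and low degrees unlock high degrees as in staircase learning [ABM23]. Following the top eigenvector out of a saddle is familiar from matrix factorization [LLL21], and softmax attention is studied as a kernel smoother in [CPM+24].

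**Notation.** Bold letters denote data vectors and weight matrices. The norm $\|\cdot\|$ is Euclidean, Frobenius or $L^2$, according to its argument. We write $D=d+1$, and $\mathbf e$ is the last standard basis vector of $\mathbb R^D$. The constants $c,C>0$ may change from line to line and never depend on $\alpha$.

## 2 Background and Problem Setup

We use the prompt format of [KXY+26], with a deep softmax transformer in place of linear attention and general function classes in place of linear regression.

### 2.1 In-Context Learning Setup

Let $d\ge2$, and let $\mathcal X$ be the cube $\{\pm1\}^d$ or the sphere of radius $\sqrt d$ in $\mathbb R^d$, with the uniform measure. A *class* $\mathcal D$ is a probability distribution over uniformly bounded functions $f:\mathcal X\to\mathbb R$, called tasks.

To form a prompt $\mathbf Z$, draw $f\sim\mathcal D$ and independent inputs $\mathbf x_1,\dots,\mathbf x_{n+1}$. Set $y_i=f(\mathbf x_i)+\xi_i$, where the noise is i.i.d., bounded and centered, with variance $\sigma^2\ge0$. The context tokens are $\mathbf z_i=(\mathbf x_i,y_i)$ for $i\le n$, and the query token is $\mathbf z_{n+1}=(\mathbf x_{n+1},0)$. A model $g_\theta$ is trained by gradient flow (GF) on the excess risk:
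$$\mathcal L_{\mathcal D}(\theta)=\mathbb E\big[(g_\theta(\mathbf Z)-f(\mathbf x_{n+1}))^2\big],\qquad \dot\theta=-\tfrac12\nabla\mathcal L_{\mathcal D}(\theta).$$
We write $t_\varepsilon(\mathcal D)$ for the first time at which this flow reaches risk at most $\varepsilon$.

### 2.2 Deep Softmax Transformer

The model has $L$ layers with $H$ heads each, and $\ell(h)$ is the layer of head $h$. Layer $\ell$ updates all tokens by attention over the context and then by an MLP:
$$\mathbf z_i\leftarrow\mathbf z_i+\sum_{h:\,\ell(h)=\ell}\mathbf O_h\mathbf V_h^\top\frac{\sum_{j\le n}\exp(\mathbf z_i^\top\mathbf Q_h\mathbf K_h^\top\mathbf z_j)\,\mathbf z_j}{\sum_{j\le n}\exp(\mathbf z_i^\top\mathbf Q_h\mathbf K_h^\top\mathbf z_j)},\qquad \mathbf z_i\leftarrow\mathbf z_i+\mathbf M_\ell\,\phi(\mathbf N_\ell\mathbf z_i).$$
Here $\mathbf Q_h,\mathbf K_h,\mathbf O_h,\mathbf V_h\in\mathbb R^{D\times m}$. The MLPs have any fixed width, and $\phi$ is real-analytic with $\phi(0)=0$, such as GELU or $\tanh$. The prediction is
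$$g_\theta(\mathbf Z)=b+\mathbf u^\top\mathbf x_{n+1}+\mathbf e^\top\mathbf z_{n+1}^{\rm out}.$$
We write $\theta=(\omega,\vartheta)$, where $\omega=(b,\mathbf u)$ and $\vartheta$ collects the attention and MLP matrices. Every entry is trained, starting from
$$\omega(0)=0,\qquad\vartheta(0)=\alpha G,$$
where $G$ has independent $\mathcal N(0,1/m)$ entries. We draw $G$ once and then let $\alpha\to0$.

### 2.3 Function Classes and Training Task Diversity

Let $\Pi_j$ be the projection of $L^2(\mathcal X)$ onto the Fourier characters or spherical harmonics of degree $j$. In particular, $\Pi_0f=c_f:=\mathbb E_{\mathbf x}f(\mathbf x)$ is the mean label of the task. The best predictor that ignores the context is $\bar f=\mathbb E_{f\sim\mathcal D}f$, called the *no-context function* in [KKC+25].

**Definition 1 (Order).** For a class $\mathcal D$, let
$$\Gamma_j=\mathbb E_{f\sim\mathcal D}\|\Pi_j(f-\bar f)\|^2,\qquad\Gamma_+=\sum_{j\ge1}\Gamma_j.$$
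The *order* of $\mathcal D$ is the least $j$ with $\Gamma_j>0$. The class is *symmetric* if it is invariant under permutations and sign changes of the input coordinates.

The no-context function has risk $\Gamma_0+\Gamma_+$. A class has order at least one exactly when almost all of its tasks share one mean label. The following classes are symmetric and have constant no-context functions. Here $\mathbf w$ is a uniform unit vector, $I$ is a uniform $k$-subset of the coordinates, and the sign is random.

| Class | Task | Inputs | Mean label | Order |
|---|---|---|---|---|
| Linear | $\mathbf w^\top\mathbf x$ | either | $0$ | $1$ |
| ReLU | $\max(\mathbf w^\top\mathbf x,0)$ | sphere | positive | $1$ |
| Quadratic | $(\mathbf w^\top\mathbf x)^2$ | sphere | $1$ | $2$ |
| Sparse parity | $\frac12(1\pm\prod_{i\in I}x_i)$ | cube | $1/2$ | $k$ |

Training *with diversity* means training on a mixture $\mathcal D=\sum_{i=1}^K\pi_i\mathcal D_i$ with all $\pi_i>0$. The law of total variance gives
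$$\Gamma_j(\mathcal D)=\sum_i\pi_i\Gamma_j(\mathcal D_i)+\sum_i\pi_i\|\Pi_j(\bar f_i-\bar f)\|^2.\tag{1}$$
Because of the second sum, a mixture can have lower order than all of its classes. This sum vanishes for centered classes such as those of [KXY+26].

## 3 Task Diversity Accelerates Convergence Exponentially

Section 3.1 bounds the plateau of a single class from below. Section 3.2 states the main result, and Section 3.3 sketches its proof. Complete proofs are in Appendix A.

### 3.1 The Plateau of a Single Class

**Theorem 1.** *Let $\mathcal D$ have order $k\ge1$ and an affine no-context function. For all $L,H,m,n$ and every $G$, there are $c,C>0$ such that, for all sufficiently small $\alpha$,*
$$\mathcal L_{\mathcal D}(\theta(t))\ge\Gamma_+-C\alpha^{k+3}\qquad\text{for all }t\le c\,\alpha^{-(k+1)}.$$

To beat the no-context function, the output needs a term that depends on the context and has degree at least $k$ in the query. At any depth, such a term contains at least $k+3$ small weights. The loss also has much larger terms, and we show that they cannot push the weights away from the origin.

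### 3.2 Main Result: Convergence Time with Task Diversity

When $\Gamma_0,\Gamma_1>0$, define
$$\tau^\star=\underbrace{\frac1{\Gamma_0}}_{\text{class recognition}}+\underbrace{\frac{dH}{(2^{1/L}-1)\,\Gamma_1}}_{\text{query–key growth}}.$$
Our first upper bound needs neither symmetry nor wide heads.

**Theorem 2.** *Let $\mathcal D$ have a constant no-context function and $\Gamma_0,\Gamma_1>0$. There is $\Delta>0$ such that the following holds for every $\delta>0$, all sufficiently large $n$ and all $m\ge4D$. Almost surely, for all sufficiently small $\alpha$,*
$$\mathcal L_{\mathcal D}(\theta(t))\le\Gamma_+-\Delta\qquad\text{for all }t\ge(\tau^\star+\delta)\log(1/\alpha).$$

Suppose that $\mathcal D$ mixes classes of order at least one with constant no-context functions. By (1), $\Gamma_+$ is the average of their plateau heights, which is the risk of an oracle that knows only the class. Theorem 2 therefore shows learning *within* the classes. It covers, for example, bounded linear tasks from arbitrary low-dimensional subspaces, with centered task vectors and class-dependent intercepts.

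With symmetry, we can follow the flow down to arbitrarily small risk.

**Theorem 3.** *Let $\mathcal D$ be symmetric, with a constant no-context function and $\Gamma_0,\Gamma_1>0$. For all $\varepsilon\in(0,\Gamma_+)$ and $\delta>0$, there are $n_0,m_0$ such that the following holds for $n\ge n_0$ and $m\ge m_0$. With probability at least $1-\delta$, for all sufficiently small $\alpha$,*
$$\left|\frac{t_\varepsilon(\mathcal D)}{\log(1/\alpha)}-\tau^\star\right|\le\delta.$$

**Corollary 1 (Exponential Acceleration).** *Let $\mathcal D_1,\dots,\mathcal D_K$ have affine no-context functions and orders $k_i\ge1$. Suppose that their mixture $\mathcal D$ is symmetric and has $\Gamma_1>0$. Fix $0<\varepsilon<\min_i\Gamma_+(\mathcal D_i)$.*

1. *Each class alone has $t_\varepsilon(\mathcal D_i)=\Omega(\alpha^{-(k_i+1)})$.*
2. *If the mean labels of the classes are not all equal, then training on $\mathcal D$ gives risk at most $\varepsilon$ on every class from time $(\tau^\star+\delta)\log(1/\alpha)$ onward, with quantifiers as in Theorem 3.*
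3. *If the mean labels are all equal, then $t_\varepsilon(\mathcal D)=\Omega(\alpha^{-2})$.*

*Proof.* The no-context function of $\mathcal D$ is affine and symmetric, hence constant. By (1), $\Gamma_0(\mathcal D)$ is the variance of the mean labels of the classes. Parts 1 and 3 follow from Theorem 1. For part 2, apply Theorem 3 with accuracy $\varepsilon\min_i\pi_i$, and use $\pi_i\mathcal L_{\mathcal D_i}\le\mathcal L_{\mathcal D}$ and the fact that $\mathcal L_{\mathcal D}$ decreases along the flow. ∎

Thus linear regression and ReLU regression each need time $\Omega(\alpha^{-2})$, while together they need $\Theta(\log(1/\alpha))$. Sparse parity needs $\Omega(\alpha^{-(k+1)})$ alone. Mixed with linear regression it needs logarithmic time, and $\tau^\star$ does not depend on $k$.

The mixture does not even need a class of low order. On the cube, take the $2d+1$ classes $f=\bar f_i\pm\prod_{j\in I}x_j$ with $\bar f_i\in\{1,\pm x_1,\dots,\pm x_d\}$. Each has order $k$, and their uniform mixture satisfies part 2.

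### 3.3 A Three-Stage Learning Paradigm

**Stage I: Recognizing the class.** At initialization, attention is nearly uniform, so a head can only report the average token. If $\Gamma_0>0$, the average label predicts the target. The value–output weights then grow at rate $\Gamma_0$, until the network outputs nearly the average label. For classes with constant no-context functions, this is the behavior observed on the plateau in [KKC+25].

**Stage II: Growing the query–key weights.** The gradient of a head's query–key product is proportional to its value–output gain. Stage I has raised this gain from $O(\alpha^2)$ to about $(2^{1/L}-1)/H$. The query–key weights now grow exponentially, and almost surely one head grows fastest.

**Stage III: Sharpening attention.** The winning head smooths the labels with the kernel $\exp(\lambda\mathbf x^\top\mathbf x')$. This one kernel serves all degrees, and so all classes. We show that the reduced dynamics cannot stall at positive risk, and that this stage takes a time independent of $\alpha$.

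## 4 Task Diversity Enables Generalization Beyond the Span

We next ask what the trained network does on tasks that it has never seen.

**Theorem 4.** *Let $\mathcal D$ be as in Theorem 3, and let $\mathcal D'$ be any class on $\mathcal X$. For all $\varepsilon,\delta>0$, there are $n_0,m_0$ such that the following holds for $n\ge n_0$ and $m\ge m_0$. With probability at least $1-\delta$, for all sufficiently small $\alpha$, there is a time $t\le(\tau^\star+\delta)\log(1/\alpha)$ at which GF on $\mathcal D$ satisfies*
$$\mathcal L_{\mathcal D}(\theta(t))\le\varepsilon\qquad\text{and}\qquad\mathcal L_{\mathcal D'}(\theta(t))\le\varepsilon.$$

For example, train on the two classes $\mathbf w^\top\mathbf x$ and $1+\mathbf w^\top\mathbf x$. The network then predicts parities and harmonics of higher degree, which are orthogonal to every training task. The span limitation that [KXY+26] prove for linear attention therefore does not extend to spans of functions for softmax transformers.

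The reason is that linear tasks alone can be fitted with a large gain and nearly uniform attention. Fitting the mean label as well limits the gain to about one, and the network must sharpen its attention instead. The proof is in Appendix B.

## 5 Comparison with Reported Experiments

We ran no new experiments, but we can compare our results with Table 1 of [KKC+25]. With Gaussian weights, their LeakyReLU and quadratic classes have mean labels that vary between tasks, so these classes have order zero.

| Class | Order | Reported plateau when trained alone |
|---|---|---|
| LeakyReLU, quadratic | 0 | 9.7k and 17.1k steps |
| Sparse linear, linear | 1 | 33.8k and 35.6k steps |
| Sparse parities | 2, 3 | more than 1000k steps |

The plateaus increase with the order, and in particular the nonlinear regression classes are faster than the linear ones. With all six classes mixed, the reported plateaus are between 1.9k and 3.2k steps. Their architecture and training procedure differ from ours, so this agreement is only qualitative.

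## 6 Conclusion

We proved that a deep softmax transformer can learn a mixture of function classes exponentially faster than any one of them. Disagreement between the classes creates an easy recognition problem, and solving it builds the value–output weights that all classes need. The same mechanism leads to generalization beyond the span of the training tasks.

Our results concern population GF as $\alpha\to0$, without layer normalization, and with each input and label in one token. The thresholds $n_0$ and $m_0$ are not explicit. Since the learned predictor is a kernel smoother, we expect $n_0$ to grow quickly with $d$. We do not claim that the exponent $k+1$ is optimal, or that class recognition is the only way in which diversity helps.

---

# Appendix

We write $U=\frac12\mathcal L_{\mathcal D}$, so that $\dot\theta=-\nabla U$, and $\mathbf x=\mathbf x_{n+1}$. The flow exists for all time because $U\ge0$.

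## A Deferred Proofs from Section 3

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\Phi\ge0$ and $\Psi$ be real-analytic near $0\in\mathbb R^N$, with $\Phi(0)=0$ and $\|\nabla\Psi(\theta)\|=O(\|\theta\|^{k+2})$. There is $c>0$ such that, for all small $\rho$, every solution of $\dot\theta=-\nabla(\Phi-\Psi)$ with $\|\theta(0)\|\le\rho$ satisfies $\|\theta(t)\|\le2\rho$ for $t\le c\rho^{-(k+1)}$.*

*Proof.* **Length.** We first show that a piece of trajectory inside the closed ball $B_\rho$ has length at most $M\rho$, with $M$ independent of $\rho$. This argument is due to [DK21]. On a small closed ball, $\Theta=\Phi-\Psi$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. By definable choice [DM96], we can select a minimizer $\chi_\rho(v)$ of $\|\nabla\Theta\|$ on $B_\rho\cap\{\Theta=v\}$, definably in $(\rho,v)$.

By cell decomposition [DM96], $\Theta(B_\rho)$ splits into points and intervals on which $\chi_\rho$ is $C^1$ with monotone coordinates, and their number is bounded independently of $\rho$. Hence $\int\|\chi_\rho'\|\,dv\le M\rho$. Differentiating $\Theta(\chi_\rho(v))=v$ gives $\|\chi_\rho'\|\,\|\nabla\Theta(\chi_\rho)\|\ge1$. A nonconstant trajectory, parametrized by the value of $\Theta$, therefore has length
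$$\int\frac{dv}{\|\nabla\Theta(\theta)\|}\le\int\frac{dv}{\|\nabla\Theta(\chi_\rho(v))\|}\le M\rho.$$

**Angle.** For every $\eta>0$, we have $\langle\theta,\nabla\Phi\rangle\ge-\eta\|\theta\|\|\nabla\Phi\|$ near $0$. We argue by curve selection, as in [Mil68]. If the claim fails, then $0$ is in the closure of the semianalytic set where the opposite strict inequality holds. There is then an analytic curve $\theta(v)$ with $\theta(0)=0$ that lies in this set for $v>0$. Since $\theta'/\|\theta'\|-\theta/\|\theta\|\to0$ as $v\downarrow0$, the function $\Phi(\theta(v))$ is strictly decreasing for small $v>0$. This contradicts $\Phi\ge0=\Phi(0)$.

**Conclusion.** Take $M\ge1$ and $\eta=1/(4M)$. Inside $B_{2\rho}$,
$$\tfrac d{dt}\|\theta\|\le\eta\|\nabla\Phi\|+\|\nabla\Psi\|\le\eta\|\dot\theta\|+2\|\nabla\Psi\|.$$
If $\|\theta\|$ first reaches $2\rho$ at time $T$, integration gives $\rho\le\rho/2+C\rho^{k+2}T$. ∎

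Let $g^{\rm net}_\vartheta=\mathbf e^\top\mathbf z_{n+1}^{\rm out}$. The data are bounded, so $g^{\rm net}_\vartheta$ has a power series at $\vartheta=0$ that converges uniformly over prompts. This series starts in degree two. Since $\mathbb E_f(f-\bar f)=0$ and $\Gamma_0=0$,
$$U=\tfrac12\Gamma_++\Phi-\Psi,\qquad\Phi=\tfrac12\mathbb E(g_\theta-\bar f(\mathbf x))^2,\qquad\Psi=\mathbb E\big[(f-\bar f)(\mathbf x)\,g^{\rm net}_\vartheta\big].\tag{2}$$
Both $\Phi$ and $\Psi$ are analytic for small $\vartheta$.

**Lemma 2.** *The Taylor series of $\Psi$ has no terms of degree less than $k+3$.*

*Proof.* Expand every hidden token in monomials in $(\vartheta,\mathbf x)$, with coefficients that depend on the context. The *excess* of a monomial is its degree in $\vartheta$ minus its degree in $\mathbf x$. Context tokens never depend on $\mathbf x$.

Write the hidden query token as $(\mathbf x,0)+A+B$, where $(\mathbf x,0)+A$ is its value in the network with all heads deleted. Thus $A$ does not depend on the context. We claim that terms of $A$ have excess at least $1$, that terms of $B$ have excess at least $2$, and that terms of $B$ involving $\mathbf x$ have excess at least $3$. This holds at the input, and we check each kind of update.

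- *Attention.* Terms of the query token have excess at least $-1$, so terms of its attention scores have excess at least $1$. Expand the softmax in the scores. Each term of a head's output contains $\mathbf O_h\mathbf V_h^\top$. If it contains no score, it does not involve $\mathbf x$ and has excess at least $2$. Otherwise it has excess at least $3$.
- *MLP.* Terms of $\mathbf N_\ell((\mathbf x,0)+A)$ have excess at least $0$, so new terms of $A$ have excess at least $1$. New terms of $B$ contain $\mathbf M_\ell$ and a factor from $\mathbf N_\ell B$, so they have excess at least $4$.

Terms of $A$ contribute nothing to $\Psi$, because $\mathbb E_f(f-\bar f)=0$. Given $f$ and the context, $f-\bar f$ is orthogonal to all polynomials in $\mathbf x$ of degree less than $k$. Only terms of $B$ of degree at least $k\ge1$ in $\mathbf x$ remain, and these have degree at least $k+3$ in $\vartheta$. ∎

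*Proof of Theorem 1.* Write $\bar f(\mathbf x)=\langle\omega^\star,(1,\mathbf x)\rangle$. The functions $1,x_1,\dots,x_d$ are orthonormal, so (2) gives
$$\dot\omega=-(\omega-\omega^\star)+O(\|\vartheta\|^2),\qquad\|\dot\vartheta\|\le C\big(\|\omega-\omega^\star\|+\|\vartheta\|^2\big)\|\vartheta\|.$$
As long as $\|\vartheta\|\le\sqrt\alpha$, the first equation gives $\|\omega-\omega^\star\|\le C(e^{-t}+\alpha)$. The second then gives $\|\vartheta\|\le C\alpha$ up to time $t_1=\log(1/\alpha)$, which closes this bootstrap.

At time $t_1$, the point $(\omega-\omega^\star,\vartheta)$ has norm $O(\alpha)$. By Lemmas 1 and 2, its norm remains $O(\alpha)$ for a further time $c\alpha^{-(k+1)}$. Throughout, $\mathcal L_{\mathcal D}\ge\Gamma_+-2\Psi\ge\Gamma_+-C\alpha^{k+3}$. ∎

### A.2 Passing a Degenerate Saddle

In this subsection, $U$ is any smooth function on $\mathbb R^N$. A linear subspace $P$ is *invariant* if $\nabla U(P)\subset P$. For such a subspace, write $\theta=p+q$ with $p\in P$ and $q\perp P$. At points of $P$, the Hessian preserves $P$ and $P^\perp$. Let $\mathbf A(p)$ be the restriction of $-\nabla^2U(p)$ to $P^\perp$, and let $R=\langle q,\mathbf A(p)q\rangle/\|q\|^2$. Taylor's theorem gives
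$$\dot p=-\nabla U(p)+O(\|q\|^2),\qquad\dot q=\mathbf A(p)q+O(\|q\|^2).\tag{3}$$

We will also use the following estimate. Let $S$ be invariant, let $\theta_\perp$ be the component of $\theta$ orthogonal to $S$, and let $\theta^\circ\in S$. Since $\nabla U(\theta-\theta_\perp)\in S$,
$$\tfrac12\tfrac d{dt}\|\theta_\perp\|^2=-\langle\theta_\perp,\nabla^2U(\theta^\circ)\theta_\perp\rangle+O\big(\|\theta-\theta^\circ\|\,\|\theta_\perp\|^2\big).\tag{4}$$

**Lemma 3.** *Let $p^\star\in P$ and $\beta\in(0,1)$, and suppose that $\gamma:=\lambda_{\max}(\mathbf A(p^\star))\ge\beta$. On the ball of radius $\beta$ about $p^\star$, suppose that the second and third derivatives of $U$ are bounded by $1/\beta$, and that*
$$\beta\|\nabla U(p)\|^2\le U(p)-U(p^\star)\le\beta^{-1}\|\nabla U(p)\|^2\qquad\text{for }p\in P.\tag{5}$$
*There are $\rho_0,C$, depending only on $\beta$, with the following property. Let $\rho\le\rho_0$ and $\eta\le\rho^2$. If a trajectory starts with $\|p-p^\star\|\le\eta$, $0<\|q\|\le\eta$ and $R\ge\gamma-\eta$, then $\|q\|$ first reaches $\rho$ at a finite time $T$. On $[0,T]$,*
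$$\|p-p^\star\|\le C(\eta+\|q\|^2),\qquad|R-\gamma|\le C(\eta+\|q\|),\qquad\int_0^T\|q\|\,dt\le C\rho.\tag{6}$$
*Moreover,*
$$\Big|\gamma T-\log\frac\rho{\|q(0)\|}\Big|\le C(\eta T+1),\qquad-C\rho^2\le U(\theta(T))-U(p^\star)\le-\tfrac14\beta\rho^2.\tag{7}$$

*Proof.* Work on the maximal interval on which $R\ge3\beta/4$, $\|p-p^\star\|\le\rho$ and $\|q\|\le\rho$. By (3),
$$\tfrac d{dt}\log\|q\|=R+O(\|q\|)\ge\beta/2.\tag{8}$$
Hence the interval is finite, and $\int_0^t\|q\|^j\le C\|q(t)\|^j$ for $j=1,2$.

Let $\psi=(U(p)-U(p^\star))^{1/2}$. By (3) and (5), $\dot\psi\le-c\|\nabla U(p)\|+C\|q\|^2$ almost everywhere. Since $\psi\ge0$ and $\psi(0)\le C\eta$, we obtain
$$\int_0^t\|\dot p\|\le C(\eta+\|q(t)\|^2).$$
With $\hat q=q/\|q\|$, differentiation gives
$$\dot R=2\|(\mathbf A(p)-R)\hat q\|^2+O(\|q\|+\|\dot p\|).\tag{9}$$
Thus $R\ge\gamma-C(\eta+\|q\|)$. Also $R\le\lambda_{\max}(\mathbf A(p))\le\gamma+C\|p-p^\star\|$. This proves (6), and shows that for small $\rho_0$ the interval ends only when $\|q\|=\rho$.

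Integrating (8) gives the first part of (7). The second follows from $U(\theta(T))=U(p)-\frac12R\rho^2+O(\rho^3)$ and $U(p)-U(p^\star)=O(\rho^4)$. ∎

**Asymptotic form.** Suppose that a family of trajectories has $p(0)\to p^0(0)$ and $q(0)/\alpha\to q^0(0)\ne0$ as $\alpha\to0$. On bounded time intervals, $(p,q/\alpha)$ converges to the solution of the *linearized flow*
$$\dot p^0=-\nabla U(p^0),\qquad\dot q^0=\mathbf A(p^0)q^0.$$
Suppose also that $p^0(t)\to p^\star$ and that $\limsup_{t\to\infty}R=\gamma$ along this flow. Then for each $\eta$, Lemma 3 applies from some fixed time $t_0$, for all small $\alpha$. Since $\|q(t_0)\|=\Theta(\alpha)$ and $\eta$ is arbitrary, $\|q\|$ first reaches $\rho$ at time $(1+o(1))\gamma^{-1}\log(1/\alpha)$.

### A.3 The Transformer with Uniform Attention

From now on, $\bar f$ is a constant $\bar c$ and $\Gamma_0,\Gamma_1>0$. Let $\bar{\mathbf z}=(\bar{\mathbf x},\bar y)$ be the average context token, and let $\mathbf w_f=\mathbb E_{\mathbf x}[f(\mathbf x)\mathbf x]$. Then $\mathbb E\mathbf w_f=0$ and $\mathbb E\|\mathbf w_f\|^2=\Gamma_1$. We begin with three general facts.

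**Uniform smoothness.** On bounded parameter sets, the derivatives of $g_\theta$ of each fixed order are bounded uniformly in $n$ and in the prompt. This follows by induction over the layers, since attention is a ratio of two averages whose denominator is bounded below.

**Factor dynamics.** The loss depends on head $h$ only through $\mathbf W_h=\mathbf Q_h\mathbf K_h^\top$ and $\mathbf O_h\mathbf V_h^\top$. With $\mathbf J_h=-\nabla_{\mathbf W_h}U$,
$$\dot{\mathbf Y}_h=\begin{bmatrix}0&\mathbf J_h\\\mathbf J_h^\top&0\end{bmatrix}\mathbf Y_h,\qquad\text{where }\mathbf Y_h=\begin{bmatrix}\mathbf Q_h\\\mathbf K_h\end{bmatrix}.\tag{10}$$
The pair $(\mathbf O_h,\mathbf V_h)$ obeys an equation of the same form. In particular, $\mathbf Y_h=0$ is preserved by the flow. So is $\mathbf M_\ell=\mathbf N_\ell=0$, because $\phi(0)=0$.

**Reduction to $m=4D$.** Stack the four matrices of a head into $\mathbf X_h\in\mathbb R^{4D\times m}$. For $m\ge4D$, write $\mathbf X_h(0)=\alpha\mathbf G_h\mathbf\Omega_h$, where $\mathbf\Omega_h$ has orthonormal rows and $\mathbf G_h=(\mathbf X_h(0)\mathbf X_h(0)^\top)^{1/2}/\alpha$. By (10), the network computes at all times the same function as the network of head dimension $4D$ started from $\alpha\mathbf G_h$.

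We work with this smaller network, whose parameter space does not depend on $m$ or $n$. Each $\mathbf G_h$ is almost surely invertible, and $\mathbf G_h\to\mathbf I_{4D}$ in probability as $m\to\infty$. The numbers
$$\nu_h=\alpha^{-2}\|(\mathbf O_h(0)+\mathbf V_h(0))^\top\mathbf e\|^2$$
are independent, with law $\frac2m\chi^2_m$.

We now define the relevant subspaces. Let $P_0$ be the $b$-axis. Let $E$ be the subspace on which $\mathbf O_h=\mathbf V_h=\mathbf e\mathbf v_h^\top$ for some vectors $\mathbf v_h$, and all other parameters vanish. On $P_1=P_0\oplus E$, set
$$a_h=\|\mathbf v_h\|^2,\qquad\bar a_\ell=\sum_{\ell(h)=\ell}a_h,\qquad s=\prod_{\ell=1}^L(1+\bar a_\ell)-1.$$
On $P_1$ the output is $b+s\bar y$, and therefore
$$\mathcal L_{\mathcal D}=\Gamma_++(b+(s-1)\bar c)^2+\Gamma_0(1-s)^2+\frac{s^2(\Gamma_++\sigma^2)}n.\tag{11}$$
The minimizers on $P_1$ form the compact set
$$\Sigma_n=\{s=s_n,\ b=(1-s_n)\bar c\},\qquad s_n=\frac{\Gamma_0}{\Gamma_0+(\Gamma_++\sigma^2)/n}.$$
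On $\Sigma_n$, we have $\Gamma_+\le\mathcal L_{\mathcal D}\le\Gamma_++O(1/n)$.

**Lemma 4.** *The subspaces $P_0$ and $P_1$ are invariant. Every trajectory in $P_1$ with $\mathcal L_{\mathcal D}<\Gamma_0+\Gamma_+$ has finite length and converges to a point of $\Sigma_n$. It preserves the direction of the vector $(a_he^{\bar a_{\ell(h)}})_h$. Condition (5) holds for $P=P_1$ at every point of $\Sigma_n$, with $\beta$ independent of the point and of large $n$.*

*Proof.* When all $\mathbf Y_h$ and all MLPs vanish, $g_\theta$ is affine in $(\mathbf x,\bar{\mathbf z})$. On $P_1$, the residual $r=f(\mathbf x)-b-s\bar y$ satisfies
$$\mathbb E[r\mathbf x]=\mathbb E\mathbf w_f=0,\qquad\mathbb E[r\bar{\mathbf x}]=-\tfrac sn\mathbb E\mathbf w_f=0.$$
So the gradient in $\mathbf u$ vanishes, and the gradient in each $\mathbf O_h\mathbf V_h^\top$ is a multiple of $\mathbf e\mathbf e^\top$. This proves invariance and gives $\dot{\mathbf v}_h=-(\partial_{a_h}U)\mathbf v_h$. Since $\partial s/\partial a_h=(1+s)/(1+\bar a_{\ell(h)})$, we obtain
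$$\tfrac d{dt}\big(a_he^{\bar a_{\ell(h)}}\big)=-2(1+s)(\partial_sU)\,a_he^{\bar a_{\ell(h)}},$$
with the same factor for every head.

The sublevel sets of (11) are compact, and those below $\Gamma_0+\Gamma_+$ avoid $s=0$. On such a set, $U$ is a strictly convex quadratic function of $(b,s)$, and $\|\nabla s\|$ is bounded above and below. This gives (5), uniformly for large $n$. Inequality (5) implies exponential convergence and finite length. ∎

**Lemma 5.** *Let $P=P_1$ and $p^\star\in\Sigma_n$. The matrix $\mathbf A(p^\star)$ is block diagonal, with the block (10) for each $\mathbf Y_h$ and one block for the remaining parameters. The largest eigenvalue of this last block is at most $Cn^{-1/2}$. Moreover, uniformly in $p^\star$,*
$$\mathbf J_h(p^\star)=a_h\mathbf J+O(n^{-1/2}),\qquad\mathbf J=\mathbb E\big[(\mathbf w_f,0)\,(\mathbf w_f,\operatorname{Var}(y_1\mid f))^\top\big].$$

*Proof.* The block structure holds on all of $P_1$, because $\mathbf W_h$ is quadratic in $\mathbf Y_h$ and $\mathbf Y_h=0$ there. At $p^\star$, the residual differs from $f(\mathbf x)-c_f$ by $O(n^{-1/2})$ in $L^2$. Hence
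$$-\nabla^2U=\mathbb E\big[(f(\mathbf x)-c_f)\nabla^2g\big]-\mathbb E\big[\nabla g\nabla g^\top\big]+O(n^{-1/2}).$$
The matrix $\mathbb E[\nabla g\nabla g^\top]$ is positive semidefinite and vanishes on the blocks $\mathbf Y_h$. Given $f$, the factor $f(\mathbf x)-c_f$ is centered and independent of the context. So only terms of $\nabla^2g$ that involve $\mathbf x$ contribute to the first expectation.

A head with uniform attention does not depend on the query. To second order around $p^\star$, the query input therefore enters only through $\mathbf u$, through one MLP, or through one $\mathbf W_h$. The first two give linear functions of $\mathbf x$ with deterministic coefficients. They contribute zero, because $\mathbb E\mathbf w_f=0$.

At $p^\star$, the hidden context tokens are the original ones shifted by a common vector. The third term is therefore $a_h(\mathbf x,0)^\top\mathbf W_h\widehat{\mathbf C}\mathbf e$, where $\widehat{\mathbf C}$ is the empirical covariance of the context tokens. Finally, $\mathbb E[\widehat{\mathbf C}\mathbf e\mid f]=(1-\frac1n)(\mathbf w_f,\operatorname{Var}(y_1\mid f))$. ∎

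Let $a^\star=(2^{1/L}-1)/H$. On $\Sigma_n$, we have $\max_ha_h\ge a^\star-O(1/n)$. The top-left $d\times d$ block of $\mathbf J$ has trace $\Gamma_1$, so the largest singular value of $\mathbf J$ is at least $\Gamma_1/d$. Thus, for large $n$, the top eigenvalue of $\mathbf A(p^\star)$ is attained in a block $\mathbf Y_h$ and satisfies
$$\gamma\ge a^\star\Gamma_1/d-O(n^{-1/2}).\tag{12}$$
Consequently, the hypotheses of Lemma 3 on $U$ hold on $\Sigma_n$ with a single $\beta$ for all large $n$.

### A.4 Proof of Theorem 2

**Stage I.** Take $P=P_0$, and let $\theta^\star\in P_0$ be the point $b=\bar c$. Expanding the loss and using $\mathbb E\mathbf w_f=0$ gives
$$U(\theta)=\tfrac12\big(\Gamma_0+\Gamma_++(b-\bar c)^2+\|\mathbf u\|^2\big)-\gamma_0(b)\sum_h\mathbf e^\top\mathbf O_h\mathbf V_h^\top\mathbf e+O(\|q\|^3),$$
where $\gamma_0(b)=\Gamma_0+\bar c(\bar c-b)$. So $\mathbf A(b)$ equals $\gamma_0(b)$ on $E$, and its other eigenvalues are $-\gamma_0(b)$, $-1$ and $0$.

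In the linearized flow, $b\to\bar c$. The $E$-component, which is almost surely nonzero, grows exponentially, and the other components stay bounded. The asymptotic form of Lemma 3 applies with any small radius $\rho_1$, and gives the exit time
$$T_1=(1+o(1))\,\Gamma_0^{-1}\log(1/\alpha).$$
Since $\dot b=\bar c-b+O(\|q\|^2)$, the bounds (6) give
$$\int_0^{T_1}\|\theta-\theta^\star\|\,dt=O(1).\tag{13}$$

This has two consequences. First, $-\nabla^2U(\theta^\star)$ is negative semidefinite on $P_1^\perp$. By (4) and (13), the distance from $\theta$ to $P_1$ is $O(\alpha)$ on $[0,T_1]$. Second, $\mathbf J_h(\theta^\star)=0$, so $\int_0^{T_1}\|\mathbf J_h\|\,dt=O(1)$. By (10), the smallest singular value of each $\mathbf Y_h(T_1)$ is at least $c\alpha$.

**Stage II.** Restart the clock at $T_1$, and now decompose $\theta=p+q$ with respect to $P_1$. It suffices to prove the theorem along a subsequence of any given sequence $\alpha\to0$. We may therefore assume that $p(0)\to p^0(0)$ and $q(0)/\alpha\to q^0(0)$. Every block $\mathbf Y_h^0$ of $q^0$ has full row rank, and the linearized flow preserves this rank. By (7), $\mathcal L_{\mathcal D}(p^0(0))<\Gamma_0+\Gamma_+$. By Lemma 4, $p^0(t)$ converges with finite length to some $p^\star\in\Sigma_n$.

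We check that $\limsup R=\gamma$ along the linearized flow. Choose a block $\mathbf Y_h$ that attains $\gamma$. Let $\mathbf y(t)\in\mathbb R^{2D}$ solve the equation in (10) along $p^0$, starting at a late time $t'$ from a top eigenvector of the limiting matrix. As in (9), its Rayleigh quotient stays above $\gamma-C\int_{t'}^\infty\|\dot p^0\|$. By full row rank, $\mathbf y(t)=\mathbf Y_h^0(t)\mathbf c$ for a fixed vector $\mathbf c$. Letting $t'\to\infty$ gives
$$\liminf_{t\to\infty}t^{-1}\log\|q^0(t)\|\ge\gamma.$$
Since $R=\frac d{dt}\log\|q^0\|\le\gamma+o(1)$, the claim follows.

Lemma 3 now applies with any radius $\rho\le\rho_0$. It gives an exit time $T_2=(1+o(1))\gamma^{-1}\log(1/\alpha)$. For $n$ large depending on $\rho$, the exit point satisfies
$$\Gamma_+-C\rho^2\le\mathcal L_{\mathcal D}\le\Gamma_+-\tfrac14\beta\rho^2.\tag{14}$$
Take $\rho=\rho_0$ and $\Delta=\beta\rho_0^2/4$. By (12), $T_1+T_2\le(\tau^\star+\delta)\log(1/\alpha)$ for large $n$ and small $\alpha$. The risk never increases afterwards. ∎

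### A.5 The Reduced Dynamics of One Head

From now on, $\mathcal D$ is symmetric. Let $E_h$ be the subspace on which $\mathbf Q_h=\mathbf K_h$, the last row of this matrix is zero, and all other parameters vanish. Let $\zeta_h$ be the normalized projection onto $E_h$ of the initialization $\mathbf G_h=\mathbf I_{4D}$, and set $S_h=P_1\oplus\mathbb R\zeta_h$. At the point $p+\kappa\zeta_h$,
$$\mathbf W_h=\lambda\operatorname{diag}(\mathbf I_d,0),\qquad\lambda=\kappa^2/(2d).$$

On $S_h$, the MLPs vanish, and all query–key and value–output products commute with signed permutations of the inputs. By the symmetry of $\mathcal D$, so do the gradients of $U$ in these products. These gradients therefore have the form $\operatorname{diag}(c_1\mathbf I_d,c_2)$, and similarly $\nabla_{\mathbf u}U=0$. By (10), $S_h$ is invariant.

For the same reason, at every $p\in P_1$ the matrix $\mathbf A(p)$ acts on $E_h$ as a scalar $\gamma_h(p)$. This scalar is a polynomial in $b$ and the $a_{h'}$. Symmetry also gives $\mathbf J=(\Gamma_1/d)\operatorname{diag}(\mathbf I_d,0)$. By Lemma 5,
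$$\gamma_h(p^\star)=a_h\Gamma_1/d+O(n^{-1/2})\qquad\text{on }\Sigma_n,\tag{15}$$
and all eigenvalues of $\mathbf A(p^\star)$ on the complement of $\bigoplus_hE_h$ are at most $Cn^{-1/2}$.

Define the smoothing operator
$$\mathcal T_\lambda f(\mathbf x)=\frac{\mathbb E_{\mathbf x'}[e^{\lambda\mathbf x^\top\mathbf x'}f(\mathbf x')]}{\mathbb E_{\mathbf x'}[e^{\lambda\mathbf x^\top\mathbf x'}]}.$$

**Lemma 6.** *We have $\mathcal T_\lambda=\sum_j\mu_j(\lambda)\Pi_j$, with $\mu_0=1$ and $\mu_j(0)=0$ for $j\ge1$. For $\lambda>0$, the numbers $\mu_j$ are positive and strictly decreasing in $j$, while $\mu_j'/\mu_j$ is strictly increasing in $j$. Each $\mu_j$ tends to $1$ as $\lambda\to\infty$, and $\sup_j|\mu_j'|$ is locally bounded.*

*Proof.* On the cube, $\mu_j=\tanh^j\lambda$. On the sphere, the Funk–Hecke formula gives $\mu_j=I_{d/2-1+j}(d\lambda)/I_{d/2-1}(d\lambda)$, in terms of modified Bessel functions. By Poisson's integral formula, $\mu_{j+1}/\mu_j$ is the mean of $v\in[-1,1]$ under the density proportional to $e^{d\lambda v}(1-v^2)^{(d-3)/2+j}$. This mean goes from $0$ to $1$, and its derivative in $\lambda$ is $d$ times a positive variance. Finally, the $\mu_j'$ are the eigenvalues of $\partial_\lambda\mathcal T_\lambda$, whose kernel is locally bounded in $\lambda$. ∎

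**Lemma 7.** *For every class $\mathcal D'$, the restriction of $\mathcal L_{\mathcal D'}$ to $S_h$ converges as $n\to\infty$, in $C^2$ on bounded sets, to*
$$F_h^{\mathcal D'}=\mathbb E_{f\sim\mathcal D'}\Big[(b+(s-1)c_f)^2+\sum_{j\ge1}\|\Pi_jf\|^2\big(1-a_h\mu_j(\lambda)\big)^2\Big].$$

*Proof.* On $S_h$, only the label coordinates are updated, and the attention weights do not depend on them. Compared with uniform attention, head $h$ adds to a token with input $\mathbf x'$ the amount
$$a_h\bigg(\frac{\sum_{j\le n}e^{\lambda\mathbf x'^\top\mathbf x_j}y_j}{\sum_{j\le n}e^{\lambda\mathbf x'^\top\mathbf x_j}}-\bar y\bigg).$$
By the law of large numbers and equicontinuity, this converges almost surely to $a_h\mathcal T_\lambda(f-c_f)(\mathbf x')$, uniformly in $\mathbf x'$. The limit has mean zero, so it does not affect the later heads, which are uniform. Hence
$$g_\theta\to b+sc_f+a_h\mathcal T_\lambda(f-c_f)(\mathbf x).$$
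Bounded convergence gives the formula pointwise. Uniform smoothness and the Arzelà–Ascoli theorem upgrade it to convergence in $C^2$. ∎

For the training class, writing $a=a_h$, the limit is
$$F_h=(b+(s-1)\bar c)^2+\Gamma_0(1-s)^2+\sum_{j\ge1}\Gamma_j\big(1-a\mu_j(\lambda)\big)^2.\tag{16}$$

**Lemma 8.** *Along every trajectory of $\dot\theta=-\frac12\nabla F_h$ in $S_h$ that starts with $F_h<\Gamma_+$, we have $F_h\to0$.*

*Proof.* By (16), $s$ stays bounded, and hence so do $b$ and all $a_{h'}$. Since $\int_0^\infty\|\nabla F_h\|^2<\infty$, there are times $t_i\to\infty$ with $\nabla F_h\to0$. Pass to a subsequence along which $b$ and all $a_{h'}$ converge, and $\lambda$ converges in $[0,\infty]$. Set $\mu_j(\infty)=1$. All quantities below are evaluated at this limit, and it suffices to show that $F_h=0$ there.

Since $F_h<\Gamma_+$, we have $a>0$ and $\lambda>0$. Stationarity in $b$, in $\mathbf v_{h'}$ for $h'\ne h$, and in $\mathbf v_h$ gives
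$$b+(s-1)\bar c=0,\qquad a_{h'}(1-s)=0,\qquad\Gamma_0(1-s)\frac{\partial s}{\partial a}+\sum_{j\ge1}\Gamma_j\mu_j(1-a\mu_j)=0.$$

Suppose that $s=1$. Then $a\le s=1$, so every term of the last sum is nonnegative. Every term must vanish, and $F_h=0$.

Suppose instead that $s\ne1$. Then all other $a_{h'}$ vanish, $s=a$, and
$$\sum_{j\ge0}\Gamma_j\mu_j(1-a\mu_j)=0.\tag{17}$$
If $\lambda=\infty$, this forces $a=1$, a contradiction. If $\lambda<\infty$, stationarity in $\kappa\ne0$ gives
$$\sum_{j\ge0}\Gamma_j\mu_j(1-a\mu_j)\,\frac{\mu_j'}{\mu_j}=0.\tag{18}$$
Give the index $j$ probability proportional to $\Gamma_j\mu_j$. Equations (17) and (18) say that $1-a\mu_j$ and $\mu_j'/\mu_j$ are uncorrelated. By Lemma 6, both are strictly increasing in $j$, and both $j=0$ and $j=1$ have positive probability. Their covariance is therefore positive, which is a contradiction. ∎

### A.6 Proof of Theorem 3

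We refine the proof of Theorem 2. Fix the Stage II radius $\rho$ so small that the lower bound in (14) exceeds $\varepsilon$. Let $\iota>0$ be a small tolerance, to be chosen in Step 3.

**Step 1: One head wins.** For a positive vector $\nu$, consider the equations
$$a_he^{\bar a_{\ell(h)}}=v\,\nu_h\quad\text{for all }h,\qquad s=s_n,$$
in the unknowns $(a_h)$ and $v>0$. Summing within a layer shows that each $\bar a_\ell$ is an analytic function of $(v,\nu)$, which increases from $0$ to $\infty$ with positive derivative in $v$. So there is a unique solution $a(\nu)$, and it is analytic in $\nu$.

For $h\ne h'$, the difference $\gamma_h-\gamma_{h'}$ at the corresponding point of $\Sigma_n$ is also analytic in $\nu$. By (15), for large $n$ it is positive when $\nu_h$ is much larger than all other entries. Its zero set therefore has measure zero. Since the random vector $\nu$ has a density, almost surely one head $h$ has the strictly largest $\gamma_h$.

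We now relate $a(\nu)$ to the actual limit $p^\star$. In Stage I, the $E$-component satisfies $\dot q_E=\gamma_0(b)q_E+O(\|q\|^2)$. The linearized flow preserves its direction. After time $t_0$, the bound on $R$ in (6) gives $\|q\|\le2\|q_E\|$, so the direction changes by $O(\rho_1)$ up to time $T_1$. At $p^0(0)$, the vector $(a_{h'}e^{\bar a_{\ell(h')}})_{h'}$ thus has the direction of $\nu$ up to $O(\rho_1)$. By Lemma 4, the same holds at $p^\star$.

Choose $\rho_1$ small, depending on $G$ and $n$. Then the top eigenspace of $\mathbf A(p^\star)$ is exactly $E_h$.

Let $\zeta$ be the normalized projection of the initialization onto $E_h$. As $m\to\infty$, all $\mathbf G_{h'}\to\mathbf I_{4D}$ and all $\nu_{h'}\to2$ in probability. When the entries of $\nu$ are equal, every $a_{h'}(\nu)$ equals $a^\star+O(1/n)$. So for large $m$ and $n$, with probability at least $1-\delta$,
$$\|\zeta-\zeta_h\|\le\iota,\qquad|\gamma-a^\star\Gamma_1/d|\le\iota.\tag{19}$$

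**Step 2: The trajectory exits near $S_h$.** During Stage I, $\theta$ is within $O(\alpha)$ of its projection $p$ onto $P_1$. By (3), its $E_h$-component satisfies $\dot q_h=\gamma_h(p)q_h+O(\alpha^2)$. Since $\gamma_h(\theta^\star)=0$, the bound (13) gives $\int_0^{T_1}|\gamma_h|=O(1)$. The accumulated error is $O(\alpha^2\log(1/\alpha))$, so the $E_h$-component of $q^0(0)$ is a positive multiple of $\zeta$.

The linearized flow of Stage II multiplies this component by a positive scalar, and all other components grow at a strictly smaller exponential rate. Hence $q^0/\|q^0\|\to\zeta$. Write $q=\kappa\zeta_h+\theta_\perp$, with $\theta_\perp\perp S_h$. Taking $t_0$ large and $\alpha$ small, we have $\|\theta_\perp\|\le3\iota\kappa$ at time $t_0$.

As long as $\|\theta_\perp\|\le\kappa$, equations (3) and (4), with $S=S_h$ and $\theta^\circ=p$, give
$$\frac d{dt}\log\frac{\|\theta_\perp\|}\kappa\le\lambda_{\max}(\mathbf A(p))-\gamma_h(p)+C\|q\|.$$
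The function $\lambda_{\max}(\mathbf A(p))-\gamma_h(p)$ is Lipschitz, with a constant depending only on $\beta$, and it vanishes in a neighborhood of $p^\star$. Choose $\eta$ so small that this neighborhood contains the ball of radius $C\eta$ from (6). The function is then at most $C\|q\|^2$ along the trajectory.

By (6), the ratio $\|\theta_\perp\|/\kappa$ grows by a factor of at most $e^{C\rho}$. So the exit point is within $C\iota$ of $S_h$. This constant depends only on $\beta$, and not on the gap between the heads.

**Step 3: The last stage takes bounded time.** The exit points and their projections onto $S_h$ lie in a closed ball $B$ that does not depend on $n$, $m$ or $G$. By (14) and Lemma 7, for small $\iota$ and large $n$ the projection lies in the compact set
$$\mathcal K_h=B\cap S_h\cap\{F_h\le\Gamma_+-\beta\rho^2/8\}.$$
Let $\varepsilon'=\varepsilon/2$. By Lemma 8 and Dini's theorem, there is $T_3$ such that, for every $h$, the flow of $F_h$ carries $\mathcal K_h$ into $\{F_h\le\varepsilon'\}$ in time $T_3$.

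The true vector field is Lipschitz on bounded sets, uniformly in $n$. It is tangent to $S_h$, and on $S_h$ it converges to $-\frac12\nabla F_h$ by Lemma 7. By Grönwall's inequality, for small $\iota$ and large $n$, the true trajectory stays as close as we wish to the flow of $F_h$ for time $T_3$. Hence $\mathcal L_{\mathcal D}\le\varepsilon$ at time $T_1+T_2+T_3$. Together with the lower bound in (14), this gives
$$T_1+T_2\le t_\varepsilon(\mathcal D)\le T_1+T_2+T_3.$$
Since $T_1+T_2=(\Gamma_0^{-1}+\gamma^{-1}+o(1))\log(1/\alpha)$, the theorem follows from (19) for small $\iota$.

The parameters are chosen in the order $\rho$, $T_3$, $\iota$, $(n_0,m_0)$, and then, after drawing $G$, in the order $\rho_1$, $\eta$, $\alpha$. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 4

Consider any sequence in $S_h$ along which $F_h\to0$. By (16), $s\to1$, $b\to0$ and $a_h\mu_1(\lambda)\to1$. Since $0\le a_h\le s$ and $0\le\mu_1<1$, it follows that $a_h\to1$ and $\lambda\to\infty$. By Lemma 6 and dominated convergence, $F_h^{\mathcal D'}\to0$ along the sequence.

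There is therefore $\varepsilon'\in(0,\varepsilon/2]$ such that, for every $h$, the bound $F_h\le\varepsilon'$ implies $F_h^{\mathcal D'}\le\varepsilon/2$. We may assume that $\varepsilon<\Gamma_+$. Run the proof of Theorem 3 with this $\varepsilon'$ in Step 3.

At time $T_1+T_2+T_3$, the weights are as close as we wish to a fixed compact subset of $S_h\cap\{F_h\le\varepsilon'\}$. Lemma 7 and uniform smoothness apply to both $\mathcal D$ and $\mathcal D'$. For small $\iota$ and large $n$, they give $\mathcal L_{\mathcal D}\le\varepsilon$ and $\mathcal L_{\mathcal D'}\le\varepsilon$ at that time. ∎
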